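# HOW MUCH OF THE BEST REBALANCING PREMIUM CAN BE EARNED SEQUENTIALLY?

Claude

*Autonomous unpublished manuscript*

We study an investor who has a fixed target portfolio and decides only when to rebalance to it. The part of the log wealth that depends on this decision is the rebalancing premium. We construct a randomized sequential rule whose expected premium, on every sequence of positive price relatives, is at least a fraction $1/((2+o(1))\ln\ln n)$ of the premium of the best of all $2^{n-1}$ rebalancing schedules chosen in hindsight. No sequential portfolio can improve the constant 2, even if it may trade to arbitrary weights. Against schedules with $k$ rebalancings the optimal ratio is $(2+o(1))\ln\ln k$, whatever the horizon. Under transaction costs we obtain a sharp ratio that depends on the costs and not on the horizon. These results follow from a law of the iterated logarithm for individual sequences, which holds in every metric space.

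KEY WORDS: semiconstant rebalanced portfolio, rebalancing times, competitive ratio, square variation, iterated logarithm.

## 1. INTRODUCTION

We consider the question of when a portfolio should be rebalanced, and ask how much is lost by having to answer it without knowing the future. A constant rebalanced portfolio, the benchmark of Cover (1991), returns to its target weights in every period. A semiconstant rebalanced portfolio (SCRP), suggested by Helmbold et al. (1998) and Blum and Kalai (1999), returns to them only at selected times. Kozat and Singer (2011) posed the problem of competing with the best such times. By spreading wealth over all schedules, they came within about $k\ln n$ of the log wealth of any SCRP with $k$ rebalancings in $n$ periods.

That guarantee is informative when each rebalancing is worth more than $\ln n$. Usually it is worth far less. For two equally weighted stocks, a 20% move in their relative price generates a premium of about $0.004$, and the benefit of rebalancing is a sum of many such amounts. Moreover, the mixture is not itself semiconstant, since it trades to new weights in every period. We determine what share of the benefit can be secured against all schedules, and we secure it with an actual SCRP.

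The market is an arbitrary sequence of price relative vectors $\boldsymbol x[t]\in(0,\infty)^m$, $m\ge2$. Write $\boldsymbol y[t]=\sum_{s\le t}\ln\boldsymbol x[s]$ for the vector of log prices. The target $\boldsymbol b$ has positive entries summing to one, the smallest being $b_{\min}$. A *schedule* $\mathcal T$ with $k$ rebalancings is a list $0=t_0<t_1<\dots<t_k<t_{k+1}=n$. Its SCRP starts at $\boldsymbol b$ and returns to $\boldsymbol b$ at the end of periods $t_1,\dots,t_k$. Its wealth satisfies

$$
\ln W(\boldsymbol x^n\mid\mathcal T)=\boldsymbol b^T\boldsymbol y[n]+\sum_{i=1}^{k+1}\varphi\big(\boldsymbol y[t_i]-\boldsymbol y[t_{i-1}]\big),
\qquad
\varphi(\boldsymbol v)\triangleq\ln\sum_{j=1}^m b_je^{v_j}-\boldsymbol b^T\boldsymbol v\ge0. \tag{1.1}
$$

The first term is the same for all schedules. For any strategy with final wealth $W$, we call

$$H\triangleq\ln W-\boldsymbol b^T\boldsymbol y[n]$$

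its *premium*, and we write $H(\mathcal T)$ for the sum in (1.1). This is the excess growth of Fernholz and Shay (1982) and the diversification return of Booth and Fama (1992), in the pathwise form used by Pal and Wong (2013). If relative prices stay bounded, $H$ differs by a bounded amount from the log of the wealth ratio over buy-and-hold.

A *timing rule* decides at the end of each period whether to rebalance to $\boldsymbol b$, using the prices seen so far and its own random numbers. Let $\hat H$ be its premium after $n$ periods. We seek the infimum $R_{\boldsymbol b}(n,k)$ of the numbers $R>0$ for which some timing rule satisfies

$$
H(\mathcal T)\le R\;\mathbb E\hat H\quad\text{for all }\boldsymbol x^n\text{ and all }\mathcal T\text{ with at most }k\text{ rebalancings}. \tag{1.2}
$$

The expectation is over the rule's random numbers only. The case $k=n-1$ is competition with all schedules. We show that $R_{\boldsymbol b}(n,k)\sim2\ln\ln k$, and then extend the result to transaction costs.

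Earlier guarantees against changing portfolios are additive. Besides Kozat and Singer (2011), they include the switching portfolios of Singer (1997) and the dynamic regret bounds of Zhang et al. (2026), which charge the comparator for its switches or for the movement of its weights. Huang et al. (2015) study universal portfolios that skip rebalancings to save costs. Multiplicative guarantees are known for one-way and two-way trading under bounds on prices (El-Yaniv et al. 2001; Fung 2017). We know of no earlier study of (1.2). For small price moves it is the problem of choosing a partition online to maximize a sum of squared increments, and standard methods give logarithmic ratios for that problem. The Rademacher–Menshov decomposition gives $O(\ln^2n)$ for a random dyadic calendar. Drawing a random threshold, in the manner of Awerbuch et al. (1994), gives $O(\ln n)$.

The closest results are probabilistic. Taylor (1972) found that $r^2/(2\ln\ln(1/r))$ is the exact variation function of Brownian motion. Qian (1998) and Lewko and Lewko (2015) determined the square variation of random walks, and our lower bound is an application of the latter paper. Lépingle (1976) bounded the variation of martingales for exponents above two. Vovk (2012) obtained Taylor's bound for all continuous price paths except those on which a trader can become infinitely rich. Our upper bound has no exceptional paths and needs no linear structure.

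The construction borrows the exponential mixtures of Robbins (1970) and the reflected sums of Page (1954). It was also suggested by the John–Nirenberg principle that control of increments between stopping times forces light tails (see Lê 2022). The new step is to realize such a mixture as the probability law of the investor's state, so that keeping the mixture bounded earns premium at exactly the required rate.

## 2. COMPETITIVE SEMICONSTANT REBALANCED PORTFOLIOS

We begin with the frictionless market.

**THEOREM 2.1.** *Let $\epsilon\in(0,1)$ and a target $\boldsymbol b$ be given.*

*(a) There are a constant $C=C(\epsilon,b_{\min})$ and a timing rule such that, for every sequence of positive price relatives, every $n$ and $k$, and every schedule $\mathcal T$ with $k$ rebalancings,*

$$H(\mathcal T)\le\big((2+\epsilon)\ln\ln(k+3)+C\big)\,\mathbb E\hat H. \tag{2.1}$$

*The rule does not depend on $n$, $k$, or $\mathcal T$.*

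*(b) For all sufficiently large $k$ and all $n>k$, no sequential portfolio, randomized or not and semiconstant or not, satisfies (1.2) with $R=(2-\epsilon)\ln\ln k$.*

*Hence $R_{\boldsymbol b}(n,k)=(2+o(1))\ln\ln k$ as $k\to\infty$, uniformly in $n>k$.*

Part (b) uses a coin-tossing market. Thus, to first order, no pattern of trends, reversals, or jumps is harder to time than a random walk. Part (a) also gives a deterministic sequential portfolio. Dividing the initial dollar among the outcomes of the random numbers produces wealth $\mathbb E\hat W\ge\exp(\mathbb E\ln\hat W)$, so this mixture satisfies (2.1) with no expectation.

We next allow transaction costs. Suppose that rebalancing from weights $\boldsymbol b'$ to $\boldsymbol b$ reduces log wealth by a nonnegative amount that is at most

$$\kappa+c\,\|\boldsymbol b'-\boldsymbol b\|_1 .$$

This covers proportional commissions and fees equal to a fixed fraction of wealth. Put $\theta=\kappa+c^2$, and let $\hat H^{\rm net}$ be the investor's premium after costs. For $u>0$, let $H_{\ge u}(\mathcal T)$ be the sum of those terms $\varphi(\cdot)$ in (1.1) that are at least $u$.

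**THEOREM 2.2.** *Let $\epsilon\in(0,1)$ and $\boldsymbol b$ be given.*

*(a) There are positive constants $K=K(\epsilon)$, $C=C(\epsilon,b_{\min})$, and $\theta_0=\theta_0(\epsilon,b_{\min})$ with the following property. For each $0<\theta\le\theta_0$ there is a timing rule such that, for every sequence of positive price relatives, every $n$, and every schedule $\mathcal T$,*

$$H_{\ge K\theta}(\mathcal T)\le\big((2+\epsilon)\ln\ln(1/\theta)+C\big)\,\mathbb E\hat H^{\rm net}. \tag{2.2}$$

*(b) For any fixed $K>0$ and all sufficiently small $\theta$, no sequential portfolio has this guarantee with the factor $(2-\epsilon)\ln\ln(1/\theta)$.*

In (2.2) the investor pays all costs. The comparator pays none, but forfeits the segments that earn less than $K\theta$. In particular, the left side is at least $H(\mathcal T)-(k+1)K(\kappa+c^2)$, and the factor on the right does not grow with $n$ or $k$. Section 4 shows that some allowance of this kind is necessary.

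Both theorems come from a statement about sequences $p_0,p_1,\dots$ in a metric or pseudometric space with distance $d$. A *marking rule* decides irrevocably, on seeing $p_t$, whether to mark time $t$. It may randomize. If $0=\tau_0<\tau_1<\cdots$ are the marked times, its gain is

$$Q_n\triangleq\sum_{i\ge1:\ \tau_i\le n}d(p_{\tau_{i-1}},p_{\tau_i})^2 .$$

**THEOREM 2.3.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, the same for all spaces, such that the following holds with $\Lambda_\epsilon(u)\triangleq(2+\epsilon)\ln\ln(u+3)+C_\epsilon$. In both parts $n$, $k$, and $0\le t_0\le\dots\le t_k\le n$ are arbitrary, and $d_i=d(p_{t_{i-1}},p_{t_i})$.*

*(a) Given $D>0$, there is a marking rule such that, on every sequence of diameter at most $D$,*

$$\sum_{i:\ d_i>0}\frac{d_i^2}{\Lambda_\epsilon(D/d_i)}\le\mathbb EQ_n. \tag{2.3}$$

*(b) There is a marking rule such that, on every sequence,*

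$$\sum_{i=1}^kd_i^2\le\Lambda_\epsilon(k)\,\mathbb EQ_n. \tag{2.4}$$

Part (a) says that the variation of any path, measured essentially with Taylor's function, can be collected online as a sum of squares.

Part (b) implies a prophet inequality. Apply it to each path of an adapted process in a separable metric space, and then condition on the rule's random numbers. This gives

$$
\mathbb E\max_{t_0\le\dots\le t_k\le n}\sum_i d(p_{t_{i-1}},p_{t_i})^2\le\Lambda_\epsilon(k)\sup_{(\tau_i)}\mathbb E\sum_i d(p_{\tau_{i-1}},p_{\tau_i})^2,
$$

where the supremum is over nondecreasing sequences of stopping times bounded by $n$. For a square-integrable martingale in a Hilbert space, the supremum equals $\mathbb E\|p_n-p_0\|^2$. So the random-walk constant $2\ln\ln k$ is an upper bound in the mean for all such martingales, in any dimension.

## 3. PROOFS AND CONSTRUCTION OF THE RULES

The idea is as follows. Suppose the path lies on a line, and that with probability $M$ the investor's last mark lies behind the current point at an exponentially distributed distance with mean $1/\lambda$. If the path advances by $x$, new marks can be placed so that the same description holds with $Me^{\lambda x}$ in place of $M$. Cashing in a fraction $\tfrac12\lambda^2\,dA$ of this probability earns $M\,dA$, because the second moment of the distance is $2/\lambda^2$. Hence $M$ evolves like $\exp(\lambda x-\lambda^2A/2)$, where the clock $A$ is ours to choose.

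We run many values of $\lambda$ together and advance the clock when their total probability is nearly one. The gain is then nearly $A$. Since each $M$ stays below one, the path obeys a law of the iterated logarithm relative to $A$. The proof makes this precise, with modifications for jumps and for general metrics.

*Proof of Theorem 2.3(a).* By scaling we may take $D=1$. Fix $\eta\in(0,1/10]$ and put

$$N=\lceil8/\eta^2\rceil+1,\qquad\zeta=\frac{\eta^3}{4N}.$$

For each *scale* $q=0,1,2,\dots$ define

$$
\ell_q=(1+\eta)^{-q},\qquad
\pi_q=\frac{\zeta}{(q+1)^{1+\eta}},\qquad
L_q=(1+\eta)\ln(q+1)+1+\frac1\zeta,\qquad
\lambda_q=\frac{2L_q}{\ell_q}.
$$

Then $\lambda_{q+1}\ge(1+\eta)\lambda_q$, and $N\sum_q\pi_q\le2N\zeta/\eta\le\eta$. For $z>0$ let

$$
\omega_q(z)=\min\{\pi_q\cosh z,\ \zeta\},\qquad
w_q(z)=\int_0^z\omega_q,\qquad
F_q(z)=\int_0^zw_q,
$$

and let all three functions vanish for $z\le0$. They are nondecreasing, and they satisfy

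$$w_q(L_q)\ge1,\qquad F_q(z)\ge w_q(z)-\pi_q\quad\text{for all }z. \tag{3.1}$$

The first inequality holds because $\omega_q=\zeta$ on $[L_q-1/\zeta,L_q]$. For the second, let $z_0\ge0$ solve $\pi_q\cosh z_0=\zeta$. On $[0,z_0]$ we have $F_q+\pi_q=\pi_q\cosh z\ge\pi_q\sinh z=w_q$. At $z=z_0+s$ with $s>0$,

$$F_q(z)+\pi_q-w_q(z)=\zeta(1-s+s^2/2)+w_q(z_0)(s-1).$$

The right side is affine in $w_q(z_0)\in[0,\zeta]$ and is nonnegative at both endpoints. This proves (3.1).

**Centers, lanes, and the clock.** Each scale has a list of *centers*, the first being $p_0$. The point $p_t$ becomes a new center of scale $q$ if its distance from the latest center of that scale exceeds $\eta\ell_q$. A *lane* is a pair $\alpha=(q,g)$, where $g$ is one of the latest $N$ entries in the list of scale $q$. A subscript $\alpha$ on a parameter or function refers to the scale of the lane. Each lane has a *height* $Z_\alpha\ge0$, which is zero when the lane is created.

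On receiving $p_t$, put $a_t=d(p_{t-1},p_t)$ and perform three steps.

1. For each lane $\alpha=(q,g)$ compute
$$Y_\alpha=\Big(Z_\alpha+\lambda_\alpha\big[d(g,p_t)-d(g,p_{t-1})\big]-\tfrac12\eta\lambda_\alpha^2a_t^2\Big)_+ .$$
2. Let $\beta_t$ be the least $\beta\ge0$ with $\sum_\alpha w_\alpha(Y_\alpha-\tfrac12\lambda_\alpha^2\beta)\le1-\eta$. Replace each $Z_\alpha$ by $(Y_\alpha-\tfrac12\lambda_\alpha^2\beta_t)_+$.
3. Update the centers, and create and discard lanes accordingly.

By the triangle inequality, $Y_\alpha>Z_\alpha$ is possible only if $0<\lambda_\alpha a_t<2/\eta$, and then $Y_\alpha-Z_\alpha\le\lambda_\alpha a_t$. So only finitely many heights are positive at any time, and $\beta_t$ exists. Since $\omega_\alpha\le\zeta$ and the $\lambda_q$ grow geometrically, in Step 1 we have

$$
\sum_\alpha\big(w_\alpha(Y_\alpha)-w_\alpha(Z_\alpha)\big)_+
\le\zeta N\sum_{q:\ \lambda_qa_t<2/\eta}\lambda_qa_t
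\le\zeta N\,\frac2\eta\,\frac{1+\eta}{\eta}\le\eta. \tag{3.2}
$$

Define the clock by

$$A_t\triangleq\sum_{s=1}^t(\eta a_s^2+\beta_s).$$

Everything so far is a deterministic function of the points already seen.

**The random state.** The rule is either *idle* or in a state $(\alpha,z)$, where $\alpha$ is a lane and $z>0$. It starts idle. Figure 3.1 gives its transitions.

---

**At time $t$:**

(i) Use the heights $Z_\alpha$ from before Step 2. If idle, move to a state $(\alpha,z)$ with $Z_\alpha<z<Y_\alpha$ according to the density
$$\frac{\omega_\alpha(z)}{1-\sum_{\alpha'}w_{\alpha'}(Z_{\alpha'})},$$
and stay idle with the remaining probability. If instead the state is $(\alpha,z)$ with $z\ge Y_\alpha$, become idle.

(ii) Put $\delta_\alpha=\frac12\lambda_\alpha^2\beta_t$. If the state is now $(\alpha,z)$, move to $(\alpha,z-\delta_\alpha)$ with probability $\omega_\alpha(z-\delta_\alpha)/\omega_\alpha(z)$, and otherwise become idle.

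(iii) If the current lane is discarded in Step 3, become idle.

(iv) Mark $t$ if and only if the state is now idle.

FIGURE 3.1. The randomized part of the marking rule.

---

We claim that two properties hold at the end of every time $t$.

- **(P1)** On each lane $\alpha$ the state has density $\omega_\alpha(z)$ on $0<z<Z_\alpha$. With the remaining probability it is idle.
- **(P2)** If the state is $(\alpha,z)$ with $\alpha=(q,g)$, and the last mark is $\tau$, then $\lambda_\alpha[d(g,p_t)-d(g,p_\tau)]\ge Z_\alpha-z$.

Both hold at time $0$. Assume them at time $t-1$. The idle probability is then $1-\sum_\alpha w_\alpha(Z_\alpha)\ge\eta$. By (3.2), the density in (i) therefore has total mass at most one. After (i), the state has density $\omega_\alpha$ on $(0,Y_\alpha)$, and

$$\lambda_\alpha[d(g,p_t)-d(g,p_\tau)]\ge Y_\alpha-z. \tag{3.3}$$

To see this, note that $Y_\alpha>0$ implies $Y_\alpha-Z_\alpha\le\lambda_\alpha[d(g,p_t)-d(g,p_{t-1})]$. For a state already in the lane, add this inequality to (P2). For a state that has just entered, use $\tau=t-1$ and $z>Z_\alpha$.

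Transition (ii) leaves the density $\omega_\alpha$ on $(0,Y_\alpha-\delta_\alpha)$. It lowers the height and the level $z$ by the same amount, so (3.3) becomes (P2). Transition (iii) preserves both properties. This proves the claim.

**The gain is almost the clock.** Suppose the rule becomes idle in (ii) from the state $(\alpha,z)$. It then marks $t$. By (3.3) and the triangle inequality, it gains at least $(Y_\alpha-z)^2/\lambda_\alpha^2$. Let

$$U_\alpha(y)=\int_0^\infty\omega_\alpha(z)(y-z)_+^2\,dz,\qquad\text{so that}\qquad U_\alpha'=2F_\alpha .$$

All other gains are nonnegative. Hence the expected gain at time $t$ is at least

$$
\begin{aligned}
\sum_\alpha\int_0^{Y_\alpha}\big[\omega_\alpha(z)-\omega_\alpha(z-\delta_\alpha)\big]\frac{(Y_\alpha-z)^2}{\lambda_\alpha^2}\,dz
&=\sum_\alpha\frac{U_\alpha(Y_\alpha)-U_\alpha(Y_\alpha-\delta_\alpha)}{\lambda_\alpha^2}\\
&=\int_0^{\beta_t}\sum_\alpha F_\alpha\big(Y_\alpha-\tfrac12\lambda_\alpha^2\beta\big)\,d\beta .
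\end{aligned}
$$

For $\beta<\beta_t$, the sum of the $w_\alpha$ at these arguments exceeds $1-\eta$. By (3.1) and $\sum_\alpha\pi_\alpha\le\eta$, the integrand is at least $1-2\eta$.

The final rule tosses one coin at the start. With probability $\eta$ it marks every time, and otherwise it follows Figure 3.1. Its gain satisfies

$$
\mathbb EQ_n\ge\eta\sum_{t\le n}a_t^2+(1-\eta)(1-2\eta)\sum_{t\le n}\beta_t\ge(1-3\eta)A_n. \tag{3.4}
$$

**Every displacement advances the clock.** For $0<r\le1$, let $q(r)$ be the least $q$ with $\ell_q\le r$, and put

$$\chi(r)=(1-4\eta)\frac{\ell_{q(r)}^2}{2L_{q(r)}},\qquad\chi(0)=0.$$

The function $\chi$ is nondecreasing. We prove by induction on $t-s$ that

$$A_t-A_s\ge\chi\big(d(p_s,p_t)\big)\qquad\text{for all }s\le t. \tag{3.5}$$

We may assume that $r=d(p_s,p_t)>0$. Write $q=q(r)$.

*Case 1: fewer than $N$ centers of scale $q$ are created at times strictly between $s$ and $t$.* Let $g$ be the latest center of this scale at the end of time $s$. Then $d(g,p_s)\le\eta\ell_q$, and so

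$$d(g,p_t)-d(g,p_s)\ge(1-2\eta)\ell_q.$$

The lane $(q,g)$ takes part in Steps 1 and 2 at each of the times $s+1,\dots,t$. Summing its updates shows that its height after Step 2 at time $t$ is at least

$$\lambda_q(1-2\eta)\ell_q-\tfrac12\lambda_q^2(A_t-A_s).$$

This height is less than $L_q$, by Step 2 and (3.1). Since $\lambda_q\ell_q=2L_q$, we obtain

$$A_t-A_s\ge\frac{2(1-4\eta)L_q}{\lambda_q^2}=\chi(r).$$

*Case 2: at least $N$ such centers are created.* There are then $N-1$ nonoverlapping shorter time intervals inside $[s,t]$, each with endpoints more than $\eta\ell_q$ apart. Let $h$ be the least integer with $(1+\eta)^{-h}\le\eta$. Bernoulli's inequality gives $h\le\eta^{-2}$. Consequently

$$\tfrac12\eta\ell_q\le\ell_{q+h}\le\eta\ell_q,\qquad L_{q+h}\le L_q+2h\le2L_q.$$

By the induction hypothesis,

$$A_t-A_s\ge(N-1)\chi(\ell_{q+h})\ge(N-1)\frac{\eta^2}{8}\chi(r)\ge\chi(r).$$

This proves (3.5).

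Combining (3.4) and (3.5) gives $\mathbb EQ_n\ge(1-3\eta)\sum_i\chi(d_i)$. We have $\ell_{q(r)}\ge r/(1+\eta)$ and $q(r)\le1+\ln(1/r)/\ln(1+\eta)$. Hence, for a constant $C'$ depending only on $\eta$,

$$
\frac{r^2}{(1-3\eta)\chi(r)}\le\frac{2(1+\eta)^3}{(1-3\eta)(1-4\eta)}\ln\ln\Big(\frac1r+3\Big)+C'.
$$

Choosing $\eta$ so that the coefficient is at most $2+\epsilon$ proves (2.3). □

*Proof of Theorem 2.3(b).* Put $\sigma_0=0$ and $\rho_e=d(p_0,p_{\sigma_e})$, where $\sigma_{e+1}$ is the first $t>\sigma_e$ with $d(p_0,p_t)>2\rho_e$. Call $[\sigma_e,\sigma_{e+1})$ epoch $e$. The points seen before time $\sigma_{e+1}$ have diameter at most $4\rho_e$. Let $\rho$ be the value of $\rho_e$ for the epoch containing $n$. We may assume that $\rho>0$.

Consider two rules. The first marks every $\sigma_e$, and in each epoch $e\ge1$ runs a fresh copy of the rule of part (a), with $D=4\rho_e$ and accuracy $\epsilon/2$. The second marks only the times $\sigma_e$. Call their gains $Q_n'$ and $Q_n''$. Since $\rho_{e+1}>2\rho_e$, we have $Q_n''\ge\rho^2/4$.

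Divide the intervals $[t_{i-1},t_i]$ into three groups.

- Those that do not lie in a single epoch. At most one of them ends in each epoch, so their squared lengths sum to at most $\sum_e16\rho_e^2\le22\rho^2$.
- Among the others, those with $d_i<4\rho/k$. Their squared lengths sum to at most $16\rho^2$.
- The rest. Each lies in an epoch $e\ge1$ and has $4\rho_e/d_i\le k$. By part (a), their squared lengths sum to at most $\Lambda_{\epsilon/2}(k)\,\mathbb EQ_n'$.

Thus $\sum_id_i^2\le\Lambda_{\epsilon/2}(k)\,\mathbb EQ_n'+152\,Q_n''$, where $\Lambda_{\epsilon/2}$ carries the constant found in part (a). Use the second rule with probability $\eta$ and the first otherwise. This gives (2.4) with the factor $\Lambda_{\epsilon/2}(k)/(1-\eta)+152/\eta$. It remains to take $\eta$ small and enlarge $C_\epsilon$. □

*Proof of Theorem 2.1(a).* Fix $\eta\in(0,1/10]$, and define a seminorm and a constant by

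$$\|\boldsymbol v\|^2\triangleq\frac12\sum_jb_j(v_j-\boldsymbol b^T\boldsymbol v)^2,\qquad B\triangleq\sqrt{2/b_{\min}}.$$

Then $|v_j-\boldsymbol b^T\boldsymbol v|\le B\|\boldsymbol v\|$ for each $j$, and so $\varphi(\boldsymbol v)\le B\|\boldsymbol v\|$. By a second-order expansion there is $r_0\in(0,1]$, depending only on $\eta$ and $B$, such that

$$\frac{\|\boldsymbol v\|^2}{1+\eta}\le\varphi(\boldsymbol v)\le(1+\eta)\|\boldsymbol v\|^2\qquad\text{if }\|\boldsymbol v\|\le r_0. \tag{3.6}$$

Since $\varphi$ is convex and $\varphi(\boldsymbol 0)=0$, it follows that

$$\varphi(\boldsymbol v)\ge\frac{r\|\boldsymbol v\|}{1+\eta}\qquad\text{if }0<r\le r_0\text{ and }\|\boldsymbol v\|\ge r. \tag{3.7}$$

Call a segment of $\mathcal T$ *short* if its log price increment has seminorm at most $r_0$, and *long* otherwise.

For the short segments, use the pseudometric $d(\boldsymbol y,\boldsymbol y')=\min\{\|\boldsymbol y-\boldsymbol y'\|,r_0\}$. Apply Theorem 2.3(b) with accuracy $\eta$ to $p_t=\boldsymbol y[t]$, and rebalance at the marked times. By (3.6) and (3.7), the premium $H'$ of this rule is at least $Q_n/(1+\eta)$. Therefore

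$$\sum_{\text{short}}\varphi\le(1+\eta)^2\Lambda_\eta(k+1)\,\mathbb EH'. \tag{3.8}$$

For the long segments, let $\mathrm{Th}(r)$ be the rule that rebalances as soon as the log price vector is at seminorm distance at least $r$ from its value at the last rebalancing. Write $\bar t$ for its last rebalancing time at or before $t$, counting time $0$. Then $\|\boldsymbol y[t]-\boldsymbol y[\bar t]\|<r$.

Take $r=r_0/4$, and let $H''$ be the premium of this rule. Let $(s,t]$ be a long segment of $\mathcal T$, with increment $\boldsymbol v$. The segments of $\mathrm{Th}(r)$ that are completed in $(s,t]$ lead from $\bar s$ to $\bar t$. Their seminorms therefore sum to at least $\|\boldsymbol v\|-2r\ge\|\boldsymbol v\|/2$. By (3.7) they earn at least $r_0\|\boldsymbol v\|/16\ge r_0\varphi(\boldsymbol v)/(16B)$. None of them is used for two segments of $\mathcal T$, so

$$\sum_{\text{long}}\varphi\le\frac{16B}{r_0}H''. \tag{3.9}$$

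Use $\mathrm{Th}(r_0/4)$ with probability $\eta$, and the marking rule otherwise. Adding (3.8) and (3.9) gives

$$H(\mathcal T)\le\left(\frac{(1+\eta)^2}{1-\eta}\Lambda_\eta(k+1)+\frac{16B}{\eta r_0}\right)\mathbb E\hat H.$$

For small $\eta$ this implies (2.1). □

*Proof of Theorem 2.2(a).* Keep $\eta$, $B$, $r_0$, and $d$ from the previous proof. After a segment with increment $\boldsymbol v$, the weights are $b_j'\propto b_je^{v_j}$, and $\varphi(\boldsymbol v)=\sum_jb_j\ln(b_j/b_j')$. By Pinsker's inequality, the cost of rebalancing at the end of the segment is at most

$$\kappa+c\sqrt{2\varphi(\boldsymbol v)}\le\eta\varphi(\boldsymbol v)+\theta/\eta. \tag{3.10}$$

Put $r^2=2\theta/\eta^3$ and $K=4/\eta^5$. Choose $\theta_0$ so that $\theta\le\theta_0$ implies $r\le r_0/4$. The investor draws one of three rules at the start.

1. With probability $\eta$, use $\mathrm{Th}(r)$.
2. With probability $\eta$, use $\mathrm{Th}(r_0/4)$.
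3. With probability $1-2\eta$, sample the log prices at time $0$ and at the rebalancing times of $\mathrm{Th}(r)$. Apply Theorem 2.3(a), with $D=r_0$ and accuracy $\eta$, to the sampled sequence, and rebalance at its marks.

Let $H_1,H_2,H_3$ be their premiums before costs, and put $G=\eta H_1+\eta H_2+(1-2\eta)\mathbb EH_3$.

By (3.7), each completed segment of rule 1 or rule 2 earns at least $r^2/2$. Rule 3 rebalances no more often than rule 1. So the expected number of rebalancings is at most $2(H_1+H_2)/r^2\le2G/(\eta r^2)$. With (3.10), this yields

$$\mathbb E\hat H^{\rm net}\ge(1-\eta)G-\frac\theta\eta\cdot\frac{2G}{\eta r^2}=(1-2\eta)G. \tag{3.11}$$

Now let $(s,t]$ be a short segment of $\mathcal T$ whose increment $\boldsymbol v$ has $\varphi(\boldsymbol v)\ge K\theta$. By (3.6), $\|\boldsymbol v\|\ge r/\eta$. With bars referring to $\mathrm{Th}(r)$,

$$d(\boldsymbol y[\bar s],\boldsymbol y[\bar t])\ge(1-2\eta)\|\boldsymbol v\|\ge r\ge\theta.$$

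Apply (2.3) to the sampled times $\bar t_0\le\dots\le\bar t_{k+1}$. It shows that these segments contribute at most

$$\frac{(1+\eta)^2}{(1-2\eta)^2}\,\Lambda_\eta(1/\theta)\,\mathbb EH_3$$

to $H_{\ge K\theta}(\mathcal T)$. The long segments contribute at most $16BH_2/r_0$, by (3.9). Hence

$$H_{\ge K\theta}(\mathcal T)\le\left(\frac{(1+\eta)^2}{(1-2\eta)^3}\Lambda_\eta(1/\theta)+\frac{16B}{\eta r_0}\right)G.$$

For small $\eta$, this and (3.11) give (2.2). □

*Proof of Theorems 2.1(b) and 2.2(b).* Let $\xi_1,\xi_2,\dots$ be independent fair signs, let $S_t=\xi_1+\dots+\xi_t$, and put

$$V_\nu=\max_{0=t_0<\dots<t_l=\nu}\ \sum_{i=1}^l(S_{t_i}-S_{t_{i-1}})^2,$$

where $l$ is unrestricted. Lewko and Lewko (2015) prove that $V_\nu/(2\nu\ln\ln\nu)\to1$ almost surely, for any independent, identically distributed steps with mean zero, variance one, and a finite moment of some order above two. By Fatou's lemma,

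$$\mathbb EV_\nu\ge(2-o(1))\,\nu\ln\ln\nu. \tag{3.12}$$

Fix a vector $\boldsymbol u$ with $\boldsymbol b^T\boldsymbol u=0$ and $\|\boldsymbol u\|=1$. For small $a>0$, let $\boldsymbol x[t]=\boldsymbol 1+a\xi_t\boldsymbol u$ for $t\le\nu$, and $\boldsymbol x[t]=\boldsymbol 1$ afterward.

Every stock has conditional mean price relative one. By Jensen's inequality, every sequential portfolio therefore has $\mathbb E\ln W\le0$, with or without costs. Also $-\boldsymbol b^T\ln\boldsymbol x[t]=a^2+O(a^3)$ for $t\le\nu$. Averaged over the market, the premium of any sequential portfolio is thus at most $(1+O(a))\nu a^2$.

For $s<t\le\nu$, the log price increment is $a(S_t-S_s)\boldsymbol u+O(\nu a^2)$. If $S_t\ne S_s$ and $\nu a$ is small, the premium of this segment is

$$(1+O(\nu a))\,a^2(S_t-S_s)^2. \tag{3.13}$$

For Theorem 2.1(b), take $\nu=k+1$. Every partition of $[0,\nu]$ gives a schedule with at most $k$ rebalancings. Maximize (1.2) over schedules, average over the market, and let $a\to0$. This gives $R\ge\mathbb EV_\nu/\nu$, and (3.12) completes the proof.

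For Theorem 2.2(b), take $a^2=2K\theta$ and $n=\nu=\lfloor a^{-1/2}\rfloor$. As $\theta\to0$, we have $\nu a\to0$ and $\ln\ln\nu\sim\ln\ln(1/\theta)$. By (3.13), every segment with $S_t\ne S_s$ is counted in $H_{\ge K\theta}$. The same averaging shows that the factor must be at least $(2-o(1))\ln\ln(1/\theta)$. □

The rule has a compact implementation when $n$ is known and only the ratio against all schedules is wanted. In that case it suffices to keep the scales $q\le q(1/n)$. Indeed, take a partition that maximizes $\sum_id_i^2$. None of its intervals can fall under Case 2 in the proof of (3.5), since subdividing would replace $d_i^2$ by at least $8\ell_q^2>d_i^2$. The proof of Theorem 2.3(b) therefore uses only Case 1, at these scales. Each period then requires $O_\epsilon(\ln n)$ distance evaluations, each of cost $O(m)$, and the solution of one monotone scalar equation for $\beta_t$.

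## 4. EXAMPLES

In place of simulations, we give two explicit markets. They explain the randomization in Theorem 2.1 and the cutoff in Theorem 2.2.

**Deterministic timing rules.** Fixed calendars, and no-trade zones that return to the target, are among the benchmarks tested by Kozat and Singer (2011). These and all other deterministic timing rules have ratio at least $\sqrt n$ against all schedules.

To see this, take $\boldsymbol y[t]=aS_t\boldsymbol u$, with $\boldsymbol u$ as above and $S_0=0$. Build the integer path $S$ by simulating the rule. If, after the decision at time $t$, $S_t$ equals its value at the last rebalancing, step up by one. Otherwise step down by one.

Every segment of the rule then has increment $0$ or $1$, so its squared increments sum to $S_n$. Rebalancing in every period gives the sum $n$, and never rebalancing gives $S_n^2$. The larger of these is at least $\sqrt n\,S_n$. For fixed $n$, premiums equal $a^2$ times these sums up to $O(a^3)$, uniformly over the paths. Letting $a\to0$ proves the claim. Randomization thus lowers the ratio from at least $\sqrt n$ to $(2+o(1))\ln\ln n$.

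**Moves near the break-even size.** Take two equally weighted stocks and a fee of exactly $\kappa$ per rebalancing. A move of $v$ in the log price ratio has premium $f(v)=\ln\cosh(v/2)$. Since $f(2v)>2f(v)$ for $v>0$, we can choose $v$ with

$$2f(v)<\kappa<f(2v).$$

Let the log price ratio follow $0,v,-v,v,-v,\dots$. The net premium of the best schedule grows linearly, while a rule that never rebalances has bounded premium.

Any other rule has a first time at which it rebalances with positive probability. End the sequence one period after that time by returning the log price ratio to $0$. The rule's net premium is $2f(v)-\kappa<0$ if it rebalanced and $0$ if it did not, so its expectation is negative. Hence no timing rule has a finite ratio against the exact net premium of the best schedule.

## 5. CONCLUSION

We have determined, to first order, the share of the hindsight-optimal rebalancing premium that a sequential investor can guarantee. It is $1/(2\ln\ln k)$ against schedules with $k$ rebalancings, and $1/(2\ln\ln n)$ against all schedules. It is attained by an investor who only chooses when to return to the target, with no stochastic assumptions and no bounds on the positive price relatives. Under transaction costs the share is $1/(2\ln\ln(1/\theta))$ at every horizon, once segments earning $O(\theta)$ are set aside.

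The guarantees for timing rules hold in expectation on each fixed sequence. The additive constants in our ratios are large, so the results identify the asymptotic limit rather than a tuned trading rule. The second-order term, and its dependence on the target portfolio, remain open.
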